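\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{Short proofs for minimum-weight partitioning of a set with associated subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short proofs for partitioning a set with associated subsets}
\institute{}
\maketitle

\begin{abstract}
Zinder, Lin and Berli\'nska showed that minimum-weight partitioning of a set
with associated subsets is strongly NP-hard already for two parts and unit
weights. This paper proves their theorem by a simpler reduction from the clique
problem. One element is associated with the entire second set, so the weight of
its part depends only on the cardinality of this part, and the verification
comes down to one double inequality. Their performance guarantee for a family
of approximation algorithms also receives a proof without case analysis.

\keywords{Computational complexity \and Approximation algorithms \and
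Scheduling with communication delay \and Duplication}
\end{abstract}

\section{Introduction}

Let $N$ and $M$ be disjoint finite non-empty sets whose elements $i$ carry
positive integer weights $p_i$. A subset $M(i) \subseteq M$ is given for every
$i \in N$, and these subsets cover $M$. Write $p(Y)=\sum_{i \in Y}p_i$ and, for
$X \subseteq N$,
\[
 M(X) = \bigcup_{i \in X} M(i), \qquad w(X) = p(X) + p(M(X)).
\]
Given a positive integer $m < |N|$, the goal is to minimise
\[
 f(N^1, \ldots, N^m) = \max_{1 \le e \le m} w(N^e)
\]
over all partitions of $N$ into non-empty sets $N^1, \ldots, N^m$. Zinder, Lin
and Berli\'nska \cite{ZLB} named this problem Minimum-Weight Partitioning of a
Set with Associated Subsets (MWPSAS).

Their motivation came from software testing, where $N$ consists of programs to
be distributed among $m$ workstations, and $M(i)$ consists of the preparatory
operations for program $i$, none of which has to be repeated on the same
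workstation. They also identified MWPSAS with the problem
$P|bipartite, dup, c_{ij}=\infty|C_{\max}$ of scheduling with duplication and
infinite communication delay. The study was continued in the journal article
\cite{ZBL}, which adds mixed integer linear programs. The comparisons below
refer to the text of \cite{ZLB}; the full text of \cite{ZBL} was not consulted.

The main complexity result of \cite{ZLB} is that MWPSAS is strongly NP-hard for
$m=2$ and unit weights. Its proof places the edges of a graph in $N$ and the
nodes in $M$, and recognises a $k$-clique as $k(k-1)/2$ edges on at most $k$
nodes. This encoding, as well as padding with dummy jobs, is classical in
scheduling; see Lenstra and Rinnooy Kan \cite{LRK}. The reduction in \cite{ZLB}
adds three auxiliary sets: a set $T \subset N$ of $k(k+1)/2$ elements, each
associated with all nodes, a set $S \subset M$, and a singleton
$T_0 \subset N$ associated with $S$. Before any edges can be counted, two
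arguments by contradiction are needed to show that a partition meeting the
threshold keeps $T$ together and separates it from $T_0$.

The present paper keeps the encoding and removes the need for these arguments.
It borrows from \cite{ZLB} the idea of associating an element with all nodes,
but uses only one such element and puts nothing except nodes in $M$. The part
containing this element therefore pays for the whole of $M$ in every partition.
The padding is moved to $N$, and the proof never has to determine where it is
assigned.

The paper contains: (a) the resulting proof for $m=2$ and unit weights
(Theorem~\ref{two}), which relies only on the NP-completeness of the clique
problem; (b) for completeness, a joint verification of the other two reductions
of \cite{ZLB} (Theorem~\ref{stars}); (c) a proof of the performance guarantee
of \cite{ZLB} in which a telescoping sum replaces the case analysis
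(Theorem~\ref{approx}). All the statements are due to Zinder, Lin and
Berli\'nska, and the three proofs are independent of each other.

\section{Computational complexity}

In the decision version of MWPSAS, the input also includes a positive integer
$C$, and the question is whether some partition satisfies
$f(N^1, \ldots, N^m) \le C$. The first reduction starts from the following
NP-complete problem \cite{GJ}.

\begin{quote}
CLIQUE. The input is a simple graph $G$ with node set $V$ and edge set $W$, and
an integer $k$ with $2 \le k \le |V|$. Does $G$ have a $k$-clique, i.e.\ $k$
pairwise adjacent nodes?
\end{quote}

\begin{theorem}\label{two}
The restriction of MWPSAS to $m=2$ and to $p_i=1$ for all $i \in N \cup M$ is
strongly NP-hard.
\end{theorem}

\begin{proof}
Take an instance of CLIQUE. Adding isolated nodes does not change the answer,
so assume that $|V| > k^2$. Put
\[
 q = \frac{k^2-k}{2}, \qquad d = |V| + |W| + 1 - k^2, \qquad C = d + q + k.
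\]
Let $M = V$, and let $N$ consist of
\begin{itemize}
 \item the edges of $G$, each associated with its two ends;
 \item $d$ dummy elements, each associated with the empty set;
 \item one element $t$, associated with the whole of $M$.
\end{itemize}
Let all weights be 1 and $m = 2$. Since $d \ge 2$, the condition $m<|N|$ holds.
The construction takes polynomial time, all its numbers are polynomially
bounded, and
\[
 |N| + |M| = 2d + k^2 = C + d + q.
\]

For any partition of $N$ into two parts, denote by $X$ the part that does not
contain $t$. Then
\[
 w(X) = |X| + |M(X)|, \qquad w(N \setminus X) = |N| + |M| - |X|,
\]
so $f(X, N \setminus X) \le C$ if and only if
\begin{equation}\label{key}
 d + q \;\le\; |X| \;\le\; d + q + k - |M(X)|.
\end{equation}

If $G$ has a $k$-clique, then its $q$ edges and the $d$ dummy elements form a
set $X$ satisfying (\ref{key}). Conversely, (\ref{key}) implies that $X$
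contains at least $q$ edges and that $|M(X)| \le k$. The ends of these edges
lie in $M(X)$, and $q$ distinct edges on at most $k$ nodes form a $k$-clique.
\qed
\end{proof}

The definition of MWPSAS permits empty associated subsets, but the theorem does
not depend on this. Indeed, inserting one new element of weight 1 into $M$ and
into every $M(i)$ increases $f$ by exactly 1 for every partition, so it is
enough to replace $C$ by $C+1$.

For $m$ given in the input, two further cases with unit weights are studied in
\cite{ZLB}:
\begin{itemize}
 \item MWPSAS\_M1, in which every $M(i)$ has exactly one element;
 \item MWPSAS\_N1, in which every $j \in M$ belongs to $M(i)$ for exactly one
 $i \in N$.
\end{itemize}
The two reductions of \cite{ZLB} for these cases can be verified
simultaneously. Both start from the following strongly NP-complete problem
\cite{GJ}.

\begin{quote}
3-PARTITION. The input consists of positive integers $a_1, \ldots, a_{3r}$ and
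$B$ with $a_1 + \cdots + a_{3r} = rB$ and $B/4 < a_k < B/2$ for all $k$. Can
$a_1, \ldots, a_{3r}$ be divided into $r$ groups, each with sum $B$?
\end{quote}

\begin{theorem}\label{stars}
If $m$ is part of the input, then MWPSAS\_M1 and MWPSAS\_N1 are strongly
NP-hard.
\end{theorem}

\begin{proof}
After doubling $B$ and all $a_k$ if necessary, every $a_k$ is at least 2. Take
$3r$ disjoint stars with $a_1, \ldots, a_{3r}$ nodes, all of weight 1. For
MWPSAS\_M1, put the leaves in $N$ and the centres in $M$; for MWPSAS\_N1, do
the opposite. Let $M(i)$ be the set of neighbours of $i$, and let $m=r$ and
$C=B$. The construction is polynomial in $rB$.

For any partition of $N$, the $r$ sets $N^e \cup M(N^e)$ cover all $rB$ nodes,
and every edge has both ends in one of these sets. If $f \le B$, these sets
must be disjoint and have exactly $B$ nodes each. Hence each of them is a union
of whole stars, which gives the required groups. Conversely, a division of the
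stars into $r$ groups of $B$ nodes induces a partition of $N$ into $r$
non-empty sets with $f=B$.
\qed
\end{proof}

\section{Approximation algorithms}

Now let the weights be arbitrary positive integers. Each algorithm in the
family proposed in \cite{ZLB} starts from some partition of $N$ into non-empty
sets $R^1, \ldots, R^r$. Put $s_u = p(M(R^u))$ and
\[
 L = \left\lceil \frac{p(N) + s_1 + \cdots + s_r}{m} \right\rceil, \quad
 \Delta = \max_{1 \le u \le r}\, \max_{i \in R^u}\, (p_i + s_u), \quad
 D = L + \Delta - 1.
\]
In this notation, the procedure of \cite{ZLB} is as follows.

\medskip
\noindent\textbf{Approximation Algorithm}
\begin{enumerate}
 \item Start with $e=1$ and $P^1 = \emptyset$, and treat $u = 1, \ldots, r$ in
 turn. Make a pass through the unassigned elements of $R^u$ in any order,
 assigning the examined element $i$ to $P^e$ whenever
 $w(P^e \cup \{i\}) \le D$. As long as a pass leaves elements of $R^u$
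 unassigned, increase $e$ by 1, open the set $P^e = \emptyset$, and make
 another pass.
 \item While there are fewer than $m$ sets, take the first set with at least
 two elements and move any one of its elements to a new set.
\end{enumerate}

The proof below measures the progress of Step~1 along a single line, on which
the elements of each $R^u$ are preceded by a segment of length $s_u$. This view
comes from McNaughton's wrap-around rule \cite{McN} and its versions for batch
setup times, such as that of Deppert and Jansen \cite{DJ}.

\begin{theorem}\label{approx}
For every initial partition $R^1, \ldots, R^r$, Approximation Algorithm returns
a partition of $N$ into $m$ non-empty sets $P^1, \ldots, P^m$ such that
\[
 f(P^1, \ldots, P^m) - f^* \le L + \Delta - 1 -
 \max\left\{ \left\lceil \frac{p(N \cup M)}{m} \right\rceil,\;
 \max_{i \in N} w(\{i\}) \right\},
\]
where $f^*$ denotes the minimum of $f$.
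\end{theorem}

\begin{proof}
Since $w(\{i\}) \le \Delta \le D$ for all $i \in N$, each newly opened set
$P^e$ accepts the first element examined; call this element $i_e$. Hence Step~1
terminates with a partition of $N$ into non-empty sets $P^1, \ldots, P^h$, each
with $w(P^e) \le D$.

For $i \in R^u$, let $\tau(i)$ be $s_1 + \cdots + s_u$ plus the sum of $p_j$
over all $j \in N$ assigned in Step~1 up to and including $i$. Then
$0 < \tau(i) \le mL$. Take $e < h$, and let $i_e \in R^u$ and
$i_{e+1} \in R^v$. The set $X = P^e \cup \{i_{e+1}\}$ consists of the elements
assigned from $i_e$ to $i_{e+1}$ inclusive, so
$X \subseteq R^u \cup \cdots \cup R^v$. Moreover, $w(X) \ge D+1$, because
$i_{e+1}$ was rejected in the last pass for $P^e$, and $w$ is integer-valued
and monotone under inclusion. Therefore,
\begin{align*}
 L + \Delta \le w(X) &\le p(X) + s_u + \cdots + s_v \\
 &= \tau(i_{e+1}) - \tau(i_e) + p_{i_e} + s_u
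 \le \tau(i_{e+1}) - \tau(i_e) + \Delta.
\end{align*}
Cancelling $\Delta$ and summing over $e<h$ gives
$(h-1)L \le \tau(i_h) - \tau(i_1) < mL$, and so $h \le m$.

Because $m < |N|$, Step~2 reaches exactly $m$ non-empty sets, and by
monotonicity $f(P^1, \ldots, P^m) \le D$. Finally, in any partition of $N$ into
$m$ sets, the values of $w$ add up to at least $p(N \cup M)$, and the set
containing $i$ has value at least $w(\{i\})$. Thus the maximum in the statement
is a lower bound on the integer $f^*$.
\qed
\end{proof}

\begin{corollary}
For MWPSAS\_M1, let the initial partition consist of the sets
$\{i \in N : M(i) = \{j\}\}$, $j \in M$. Then
$f(P^1, \ldots, P^m) \le f^* + 1$.
\end{corollary}

\begin{proof}
Here $r = |M|$ and every $s_u$ equals 1, so
$L = \lceil p(N \cup M)/m \rceil$ and $\Delta = 2$.
\qed
\end{proof}

\section{Conclusions}

The strong NP-hardness of MWPSAS with two parts and unit weights follows from
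one observation: if some element is associated with the whole of $M$, then an
upper bound on the weight of its part is just a lower bound on the cardinality
of the other part. That other part must then contain many elements whose
associated subsets have a small union, which expresses the clique problem
directly. The performance guarantee holds because, between the openings of two
consecutive sets, the algorithm advances by at least $L$ along a line of length
at most $mL$. A natural subject for further work is the choice of an initial
partition that makes $L+\Delta$ small.

\end{document}
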